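# Conditional minimax exponents for general linear hypotheses on multivariate functional data with unaligned random designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of a general linear hypothesis on several mean functions are usually developed for fully observed curves, although different groups are often measured at different points. We determine how small a departure can then be detected when the error probabilities are controlled conditionally on the design. We assume groups of comparable size, bounded variances, and independent random design points with densities bounded above and below. The means are $\beta$-Hölder and the tested contrasts are $s$-Hölder, where $0<\beta\le s$ are known. The minimax separation rate is obtained for every coefficient matrix, all such $\beta$ and $s$, and every dimension of the domain, from sparse to dense sampling. It is exact up to constants when $\beta\le1$, and up to a logarithmic factor when $\beta>1$. Its exponents depend on the hypothesis through one integer, the least $r$ such that the hypothesis can be written as equations involving at most $r$ groups each. The main tool is a tail bound with sharp exponent for vector-valued interpolation at random nodes.

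## 1 Introduction

Functional data are recorded at finitely many points, and groups observed by different institutions seldom share those points. An example is the credit-risk study of Zhu (2023), in which default-probability curves from four regions are smoothed onto one grid before their means are compared. Zhu proposed a global test for the general linear hypothesis testing (GLHT) problem for multivariate functional data, developed its theory for continuously observed curves, and examined sparse observation by simulation. This leaves open what any test can detect from the measurements actually taken, and whether the answer is the same for all linear hypotheses.

To formulate the problem, let $\mathcal T=[0,1]^d$. For subject $j=1,\dots,n_i$ in group $i=1,\dots,k$, we observe the $p$-vectors
$$
y_{ij}(t)=\eta_i(t)+x_{ij}(t)+e_{ij}(t)
$$
at $m$ design points $t\in\mathcal T$. Here $\eta_i$ is the mean function, $x_{ij}$ is a subject effect and $e_{ij}(t)$ is a measurement error. Each group is divided into *batches* of about $\nu$ subjects, and the subjects of a batch share their design points. The extreme cases are the *independent design*, with one subject per batch, and the *common design*, with one batch per group.

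Put $M(t)=[\eta_1(t),\dots,\eta_k(t)]^\top$, and let $G$ be a known $q\times k$ matrix of rank $q$. The GLHT problem is
$$
H_0:GM\equiv0\qquad\text{versus}\qquad H_1(\rho):\|GM\|\ge\rho, \tag{1}
$$
where $\|\cdot\|$ is the $L^2(\mathcal T)$ norm. The contrasts $GM$ may be smoother than the means, as happens when the groups share a complicated baseline.

For fully observed curves, (1) and its special cases have also been studied by Górecki and Smaga (2017), Smaga and Zhang (2019) and Qiu et al. (2021). Zhang and Chen (2007) gave conditions under which preliminary smoothing is harmless. For one discretely observed sample, Cai and Yuan (2011) found the estimation rates under both designs. Mostafaiy and Dawood (2026) found the one-sample testing rate $n^{-1/2}+(nm)^{-2s/(4s+1)}$ under the independent design.

The closest earlier results concern estimation of the difference of two regression functions. Gao and Han (2020) showed that one should keep only unusually close pairs of design points. They obtained random-design rates, up to logarithms, for smoothness at most one, and identified interpolation at the design points as the obstacle to lower bounds at higher smoothness. Kennedy et al. (2024) and Liu and Neykov (2026) gave minimax rates for related two-group treatment-effect problems. For rough design densities, Hou and Li (2026) obtained pointwise bounds with an arbitrarily small gap in the exponent, using local contrasts that cancel polynomials.

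For a general hypothesis, the relevant quantity is the following.

**Definition.** The *width* $r=r(G)$ is the least integer such that the row space of $G$ is spanned by vectors with at most $r$ nonzero entries.

The width is unchanged by $G\mapsto PG$ for nonsingular $P$, which is the invariance required by Zhu (2023). It equals 2 for one-way analysis of variance, 3 for $\eta_1-2\eta_2+\eta_3=0$, and 4 for the absence of a two-way interaction.

Our contributions are as follows; all are under Conditions C1–C3 below. First, we find the conditional minimax rate of (1) for all $G$, $d$ and $0<\beta\le s$, up to a logarithmic factor when $\beta>1$. For example, for curves with $\beta\ge1$ under the common design, the rate is
$$
n^{-1/2}+m^{-\beta-\frac{s-\beta}{1+(r-1)s}}. \tag{2}
$$
Thus the width matters whenever $s>\beta$, however smooth the means are. Second, the upper bound is attained by a test whose size is controlled for every realized design under second moments only. Third, we prove a tail bound for random interpolation that overcomes the obstacle above for any number of groups and any linear constraints. Finally, for curves and images under the independent design with $s\ge d/4$, we show that unconditional tests do no better when the design densities are unknown.

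Section 2 presents the main results, and Section 3 applies them to particular hypotheses and designs. Section 4 contains concluding remarks. The proofs are in the Appendix.

## 2 Main Results

### 2.1 Conditions and Rates

For $a>0$, let $\|f\|_{C^a}$ be the usual Hölder norm. It bounds the derivatives up to order $\lceil a\rceil-1$ and the Hölder constants, with exponent $a+1-\lceil a\rceil$, of those of highest order. Fix $K>1$ and $0<\beta\le s$.

- **C1.** We have $n\ge2$, $1\le\nu\le n$ and $n\le n_i\le Kn$. The batches of group $i$ have equal size $\nu_i\in[\nu,K\nu]$. The design points are independent within and across batches. Those of group $i$ have a density $f_i$ with $K^{-1}\le f_i\le K$.
- **C2.** Given the design, all subject effects and errors are independent and centred. The subject effects of group $i$ are identically distributed, with covariance function $\Gamma_i$. Both $\Gamma_i(t,t)$ and the error covariance matrices are at most $KI_p$.
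- **C3.** The entries of $M$ have $C^\beta$ norm at most $K$, and those of $GM$ have $C^s$ norm at most $K$.

Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. For a design $\mathcal D$, the *conditional separation radius* $\rho^*(\mathcal D)$ is the infimum of those $\rho$ for which some test of (1) has both error probabilities at most $\alpha$, given $\mathcal D$ and uniformly under C2 and C3. As in the classical linear model, the guarantee must hold for all admissible means at the points actually observed.

Unless stated otherwise, constants $c,C>0$ depend only on $G,p,d,\beta,s,K,\alpha,\delta$ and may change from line to line. Put
$$
N=\frac{nm}{\nu},\qquad u=\frac{r-1}{\min(\beta,1)},\qquad A=2+\frac d{2s}.
$$
Each group has of order $N$ distinct design points. Define
$$
\rho_0=(nm)^{-1/A},\qquad
\rho_1=N^{-\frac{s(1+u\beta)}{d(1+us)}},\qquad
\rho_2=\bigl(nmN^{u\beta}\bigr)^{-\frac1{A+ud}},
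$$
and
$$
\rho_n=n^{-1/2}+\rho_0+\rho_1+\rho_2. \tag{3}
$$

To interpret these terms, let
$$
N_\rho=N\min\bigl\{1,(\rho N^{\beta/d})^{ud}\bigr\}.
$$
This will be the order of the number of locations at which a contrast can be evaluated with bias $O(\rho)$. We have $N^{-s/d}\le\rho_1\le N^{-\beta/d}$, and
$$
\rho^{d/s}N_\rho\ge1\iff\rho\ge\rho_1,\qquad
\nu\rho^AN_\rho\ge1\iff\rho\ge\max(\rho_0,\rho_2). \tag{4}
$$
The first condition says that a smooth signal cannot hide between these locations. The second says that the measurements there overcome the noise.

### 2.2 Test Statistic

Choose a basis of the row space of $G$ whose vectors have at most $r$ nonzero entries. We test each basis vector and each response component separately, and reject $H_0$ if any of these $pq$ tests rejects. So consider a scalar response and one basis vector $(b_1,\dots,b_k)$. Put $g=\sum_ib_i\eta_i$, and let $I$ be a set of exactly $r$ groups containing the support of $b$.

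Let $\rho_\circ=\max(\rho_0,\rho_1,\rho_2)$, $N_\circ=N_{\rho_\circ}$ and
$$
\epsilon=\min\bigl\{1,(\rho_\circ N^{\beta/d})^{1/\min(\beta,1)}\bigr\}.
$$
Let $H$ be the largest power of two not exceeding $N^{-1/d}$, and let $\ell$ be the smallest power of two not below $\rho_\circ^{1/s}$. By (4),
$$
N_\circ=N\epsilon^{d(r-1)},\quad H^\beta\epsilon^{\min(\beta,1)}\le\rho_\circ,\quad
\ell^{-d}\le N_\circ,\quad \ell^{-d/2}\le\nu N_\circ\rho_\circ^2. \tag{5}
$$

**Step 1: splitting.** Divide the batches of each group into two nearly equal halves. If a group has only one batch, divide its subjects instead. Within a half, write $\bar y(t)$ for the average response at the design point $t$. All selections below follow a fixed rule that uses the locations of the points in each half of each group, but not their batch labels.

**Step 2: local contrasts.** Fix finitely many disjoint balls in $(0,1/2)^d$ with the following property. Any choice of one point from each ball gives unique interpolation by polynomials of degree at most $\lceil\beta\rceil-1$, with Lagrange polynomials uniformly bounded on the unit cube. Small balls around a unisolvent set have this property.

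Call the dyadic cubes of side $H$ *cells*, and rescale the balls to each cell. A cell is *usable* in a given half if:

- each group in $I$ has a point in each ball; and
- the cell contains points $t_i$, one from each group $i\in I$, all within distance $\epsilon H$ of one of them, denoted $t_*$.

Let $\widehat P_i$ interpolate the averages of group $i$ at one point from each ball, and put
$$
D=\sum_{i\in I}b_i\bigl\{\bar y(t_i)+\widehat P_i(t_*)-\widehat P_i(t_i)\bigr\}. \tag{6}
$$
This extends to $r$ groups the use of close pairs (Gao and Han 2020; Shen et al. 2020) and of polynomial cancellation (Hou and Li 2026).

**Step 3: partition.** Let $\kappa$ be a large fixed power of two and $c_1$ a small constant, both chosen in the proof. A dyadic cube is *regular* if each of its $\kappa^d$ congruent subcubes $S$ contains at least $c_1N_\circ|S|$ usable cells in each half.

If $\mathcal T$ is not regular, do not reject. Otherwise start from $\mathcal T$, and bisect a cube whenever its side exceeds $\ell$ and all its $2^d$ children are regular. This gives a partition into regular cubes $Q$ with sides $\ell_Q\ge\ell$. From now on, $S$ ranges over their subcubes.

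**Step 4: global statistic.** For $j=1,2$, let $W^{(j)}$ be the step function whose value on $S$ is the average of (6) over $\lceil c_1N_\circ|S|\rceil$ usable cells of half $j$ in $S$. The test statistic is
$$
T_n=\int_{\mathcal T}W^{(1)}(t)W^{(2)}(t)\,dt.
$$

### 2.3 Size and Power

Write the value of $W^{(j)}$ on $S$ as $\sum_{t\in S}w(t)\bar y(t)$. Define
$$
\gamma^{(j)}_{SS'}=\frac{6K}{\nu}\sum_{t\in S,\;t'\in S'}|w(t)w(t')|\,1\{t,t'\text{ belong to the same batch}\},
$$
where $t=t'$ is included. Put
$$
\Delta=H^\beta\epsilon^{\min(\beta,1)}+\Bigl(\sum_Q|Q|\ell_Q^{2s}\Bigr)^{1/2},
$$
$$
\Xi=\sum_{S,S'}|S||S'|\gamma^{(1)}_{SS'}\gamma^{(2)}_{SS'},\qquad
\Lambda=\max_{j,S}\sum_{S'}|S'|\gamma^{(j)}_{SS'}.
$$
The quantity $\widehat\rho=\Delta+\Xi^{1/4}+\Lambda^{1/2}$ is computable from the design. We reject when $T_n>C_1\widehat\rho^{\,2}$.

**Theorem 1.** *Assume C1–C3. The constants $\kappa,c_1,C_1$ can be chosen so that the combined test has conditional size at most $\alpha$ for every design. Outside a set of designs of probability at most $\delta$, its conditional power is at least $1-\alpha$ uniformly over $\|GM\|\ge C\rho_n$.*

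The test uses $\beta$, $s$ and $K$. It requires no estimate of the densities or of the covariance functions.

### 2.4 Minimax Lower Bound

Let $V=\ker G$. The vectors of the row space with fewer than $r$ nonzero entries span a proper subspace of it. Choose $v\ne0$ in the row space orthogonal to that subspace. Then $Gv\ne0$, and
$$
\text{for each }I\subset\{1,\dots,k\}\text{ with }|I|<r,\ \text{some }z_I\in V\text{ agrees with }v\text{ on }I. \tag{7}
$$
Indeed, a vector supported on $I$ and orthogonal to $V$ lies in the row space, so it is orthogonal to $v$.

To hide a departure in direction $v$, we need a smooth function with values in $v+V$ whose $i$th coordinate vanishes at the points of group $i$. The next theorem bounds the cost of doing this locally.

**Theorem 2.** *Let a subspace $V\subset\mathbb R^k$ and a vector $v$ satisfy (7) for some $r\ge2$. Fix labels $i_1,\dots,i_J\in\{1,\dots,k\}$, with repetitions allowed, and let $t_1,\dots,t_J$ be independent and uniform on $[0,1]^d$. For $0<\varepsilon\le1$, except with probability at most*
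$$
C\varepsilon^{d(r-1)}\log^{dJ}(e/\varepsilon),
$$
*there is a polynomial map $\phi:\mathbb R^d\to v+V$ of degree at most $J$ such that*
$$
\phi_{i_a}(t_a)=0\quad(a=1,\dots,J),\qquad \sup_{[0,1]^d}|\phi|\le C/\varepsilon .
$$
*Here $C$ depends only on $V,v,r,J,d$.*

**Remark 1.** For $V$ and $v$ obtained from $G$ as above, the exponent $d(r-1)$ is sharp. Some $b$ in the row space has $r$ nonzero entries and $b^\top v\ne0$. Since $b^\top\phi\equiv b^\top v$, no such $\phi$ exists when points from these $r$ groups lie within $c\varepsilon$ of each other. The content of the theorem is that no other obstruction is polynomially more likely. This includes nested clusters and algebraic degeneracies among the nodes. Ordinary Lagrange interpolation gives only the exponent $d$.

**Theorem 3.** *Assume C1–C3. There is $a_0=a_0(d,\beta,s,r)\ge0$ such that, for all $n,m,\nu$ and all admissible densities, with probability at least $1-\delta$,*
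$$
c\Bigl\{n^{-1/2}+\rho_0+\frac{\rho_1+\rho_2}{\log^{a_0}(eN)}\Bigr\}\le\rho^*(\mathcal D)\le C\rho_n .
$$
*One may take $a_0=0$ if $\beta\le1$ or $r=1$. The lower bound already holds for Gaussian data with the same covariance structure in all groups.*

**Remark 2.** The lower bound involving $\rho_1$ remains true when power is required only against alternatives in which every mean function is $s$-Hölder. This part of the loss is therefore forced by size control over the null hypothesis.

### 2.5 Unconditional Tests

One could instead control the error probabilities on average over the design. Let $\rho^*_{\rm unc}$ be the corresponding radius, with the guarantees now also uniform over the unknown densities in C1.

**Theorem 4.** *Assume C1–C3 with the independent design, so that $\nu_i=\nu=1$. Suppose that $s\ge d/4$, and that $d\le2$ or $\beta\le1$. Then $c\rho_n\le\rho^*_{\rm unc}\le C\rho_n$.*

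## 3 Applications to Particular Hypotheses and Designs

Equality of all $k$ means has width 2, since the pairwise differences span its row space and that space contains no coordinate vector. A single contrast has width equal to its number of nonzero coefficients. The absence of interaction in a two-way layout has width 4, since the $2\times2$ contrasts span the tables with zero margins, and every nonzero such table has at least four nonzero entries.

**Common design.** Here $\nu=n$ and $N=m$. If $\max(n^{-1/2},\rho_1)\le\rho\le1$, then $\nu\rho^AN_\rho\ge\rho^{d/s}N_\rho\ge1$. Hence (4) gives
$$
\rho_n\asymp n^{-1/2}+m^{-\vartheta},\qquad \vartheta=\frac1d\Bigl(\beta+\frac{s-\beta}{1+us}\Bigr),
$$
which contains (2). The transition to root-$n$ detection occurs at $m=n^{1/(2\vartheta)}$, up to logarithms. When $s>\beta$, the exponent $\vartheta$ strictly decreases with the width.

**Independent design.** For $s\ge d/4$ we have $\rho_1\le\rho_2$, so
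$$
\rho_n\asymp n^{-1/2}+(nm)^{-\frac{2s}{4s+d}}+(nm)^{-\frac{2s(1+u\beta)}{4s+d+2uds}}.
$$
The last term exceeds the second exactly when $r\ge2$ and $\beta<2sd/(4s+d)$.

Table 1 gives examples.

**Table 1.** The exponent $\vartheta$ in $n^{-1/2}+m^{-\vartheta}$ (common design) or $n^{-1/2}+(nm)^{-\vartheta}$ (independent design).

| Hypothesis | $r$ | Common: $d=1$, $\beta=1$, $s=2$ | Common: $d=1$, $\beta=2$, $s=4$ | Independent: $d=2$, $\beta=\frac12$, $s=2$ |
|---|---|---|---|---|
| $\eta_1=0$ | 1 | 2 | 4 | 2/5 |
| $\eta_1=\dots=\eta_k$ | 2 | 4/3 | 12/5 | 4/13 |
| $\eta_1-2\eta_2+\eta_3=0$ | 3 | 6/5 | 20/9 | 2/7 |
| No two-way interaction | 4 | 8/7 | 28/13 | 8/29 |

## 4 Concluding Remarks

Under C1–C3, the conditional minimax exponents of the GLHT problem are those of (3). Zhu (2023) stressed that the GLHT problem does not reduce to one-way analysis of variance. With unaligned designs, the two problems can have different rates, and the width determines the difference.

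Several questions remain. We have not determined the logarithmic factor when $\beta>1$, or the unconditional rate outside Theorem 4. The test assumes known smoothness and a known bound $K$. Its critical value comes from Chebyshev's inequality, and we have not studied it numerically. A sharper calibration would be needed for routine use.

## Appendix: Technical Proofs

### Proof of Theorem 1

Since the chosen vectors form a basis of the row space, each scalar contrast satisfies $\|g\|_{C^s}\le C$, and at least one satisfies $\|g\|\ge c\|GM\|$. It suffices to treat one $g$, with $\alpha$ and $\delta$ divided by $pq$.

*Bias.* Work conditionally on the design, and put $P_i=\mathrm E\widehat P_i$. Then
$$
\mathrm ED-g(t_*)=\sum_ib_i\{(\eta_i-P_i)(t_i)-(\eta_i-P_i)(t_*)\}.
$$
If $\beta\le1$, then $P_i$ is constant. If $\beta>1$, comparison with a Taylor polynomial and stability of the interpolation give $|\nabla(\eta_i-P_i)|\le CH^{\beta-1}$ on the cell. In both cases the bias is at most $CH^\beta\epsilon^{\min(\beta,1)}$.

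Now approximate $g$ on $Q$ by its Taylor polynomial and use equivalence of norms on polynomials. For $t,t'$ in the same subcube $S$ of $Q$, this gives
$$
|g(t)-g(t')|\le C\kappa^{-1}|Q|^{-1/2}\|g\|_{L^2(Q)}+C\ell_Q^s,
$$
with $C$ independent of $\kappa$. For a sufficiently large $\kappa$, the means $\mu_j=\mathrm EW^{(j)}$ therefore satisfy
$$
\|\mu_j-g\|\le\|g\|/10+C\Delta. \tag{A.1}
$$

*Variance.* Each $\bar y(t)$ averages at least $\nu/3$ subjects, so its variance is at most $6K/\nu$. Different batches are independent. Thus $\gamma^{(j)}_{SS'}$ bounds the absolute covariance of the values of $W^{(j)}$ on $S$ and $S'$. Independence of the halves and the inequality $2|ab|\le a^2+b^2$ give
$$
\mathrm ET_n=\langle\mu_1,\mu_2\rangle,\qquad
\operatorname{Var}T_n\le\Xi+\Lambda(\|\mu_1\|^2+\|\mu_2\|^2).
$$

If $g=0$, the absolute mean and the standard deviation of $T_n$ are at most $C\widehat\rho^{\,2}$. Chebyshev's inequality gives the size bound for large $C_1$.

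If $\|g\|\ge C_2\widehat\rho$ with $C_2$ large, then (A.1) gives $\|\mu_j-g\|\le\|g\|/5$. Hence $\mathrm ET_n\ge\|g\|^2/2$ and $\operatorname{Var}T_n\le\widehat\rho^{\,4}+3\widehat\rho^{\,2}\|g\|^2$, which gives the power bound.

It remains to show that $\mathcal T$ is regular and $\widehat\rho\le C\rho_n$ with the required probability. We may assume that $N_\circ$ exceeds a large constant. Otherwise $\rho_\circ\ge c$ by (4), and the alternative in the theorem is empty for large $C$.

*The partition.* Each half of each group has at least $cN$ independent points with density at least $1/K$. By thinning and Poissonization, these contain a homogeneous Poisson process of intensity $c'N$, except with probability $Ce^{-cN}$. The processes of different groups are independent.

For these processes the cells are independent, and each cell is usable with probability at least $c\epsilon^{d(r-1)}$. To see this, rescale the cell to the unit cube and require three events: every group has a point in every ball, the first group has a point in $(0.7,0.8)^d$, and each other group has a point within $\epsilon/10$ of that point.

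Adding points preserves usability. So, for small $c_1$, Chernoff's bound gives
$$
\Pr(Q\text{ is not regular})\le C\exp(-cN_\circ|Q|)
$$
for every dyadic cube $Q$. The bound is trivial when the subcubes of $Q$ are smaller than a cell. In particular, $\mathcal T$ is regular with the required probability.

A cube of the partition with side greater than $\ell$ has a child that is not regular. Summing over dyadic sides $\tau$ and using $N_\circ\ell^d\ge1$, we obtain
$$
\mathrm E\sum_Q|Q|\ell_Q^{2s}\le\ell^{2s}+C\sum_{\tau>\ell}\tau^{2s}e^{-cN_\circ\tau^d}\le C\ell^{2s},
$$
where the sum over $Q$ is empty if $\mathcal T$ is not regular. By Markov's inequality and (5), $\Delta\le C\rho_\circ$ with the required probability.

*The covariance bounds.* The weights satisfy
$$
\sum_{t\in S}|w(t)|\le C,\qquad |w(t)|\le \frac{C}{N_\circ|S|}\quad(t\in S). \tag{A.2}
$$
There are at most $C\ell^{-d}$ subcubes, and at most $CN_\circ$ design points are used.

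Condition on the unordered locations in each half of each group. The weights are then fixed. The allocations of points to batches are uniformly random and independent between halves. Each half of a group has $B\ge cn/\nu$ batches, and two distinct points share a batch with probability at most $1/B$. Therefore
$$
\mathrm E\gamma^{(j)}_{SS'}\le\frac Cn+\frac{C\,1\{S=S'\}}{\nu N_\circ|S|},\qquad
\mathrm E\,\Xi\le\frac C{n^2}+\frac{C\ell^{-d}}{(\nu N_\circ)^2}\le C\rho_n^4.
$$

In such a half, the probability that some batch contains at least $l$ used points is at most $B\{CN_\circ/(lB)\}^l$. This is at most $C'N_\circ e^{-l}$ when $l\ge eCN_\circ/B$. So, with the required probability, no batch contains more than $C(\nu N_\circ/n+\log N_\circ)$ used points. Then (A.2) gives
$$
\Lambda\le C\Bigl(\frac1n+\frac{\log N_\circ}{\nu N_\circ}\Bigr)\le C\rho_n^2 .
$$
The last step uses (5) and $\log N_\circ\le C\ell^{-d/2}$, which holds because $\rho_\circ\le N^{-c}$. Markov's inequality for $\Xi$ completes the proof. ∎

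### Proof of Theorem 2

It suffices to treat $d=1$. A solution depending on any one coordinate is a solution in dimension $d$, and the $d$ coordinate problems are independent. We may assume that $\varepsilon$ is small. Discarding an event of probability $C\varepsilon^{r-1}$, we may also assume that the nodes are at least $\varepsilon^{r-1}$ apart.

Let $\mathcal P_l$ be the space of $V$-valued polynomials of degree at most $l$, with the Euclidean norm $|\cdot|$ of the coefficients. Determinants of quadratic forms are taken with respect to this norm. For $w\in\mathbb R^J$ and $\mathbf t=(t_1,\dots,t_J)$, define $\Psi(w,\mathbf t)\in\mathcal P_J^*$ by
$$
\Psi(w,\mathbf t)\zeta=\sum_aw_a\zeta_{i_a}(t_a).
$$
Call $\mathbf t$ *bad* if no $\zeta\in\mathcal P_J$ with $|\zeta|\le1/\varepsilon$ satisfies $\zeta_{i_a}(t_a)=v_{i_a}$ for all $a$. If $\mathbf t$ is not bad, then $\phi=v-\zeta$ has the required properties. We bound the measure of the bad set.

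*Step 1: dual weights.* If $\mathbf t$ is bad, separation from a compact convex set gives $w$ with
$$
\sum_aw_av_{i_a}=1/\varepsilon,\qquad|\Psi(w,\mathbf t)|\le1. \tag{A.3}
$$
If coordinate $i_a$ vanishes on $V$, then $v_{i_a}=0$ by (7), and we set $w_a=0$. Otherwise apply $\Psi(w,\mathbf t)$ to $\xi\prod_{a'\ne a}(t-t_{a'})$, where $\xi\in V$ is fixed with $\xi_{i_a}=1$. This gives $|w_a|\le C\varepsilon^{-(r-1)(J-1)}$.

Let $I=\{i_a:|w_a|\ge c_0/\varepsilon\}$, with $c_0$ a small constant. No $z\in V$ agrees with $v$ on $I$. Indeed, there are finitely many sets $I$, so such a $z$ could be chosen with $|z|\le C$. Applying $\Psi(w,\mathbf t)$ to the constant $z$ and using (A.3) would give $1/\varepsilon\le C+Cc_0/\varepsilon$. This is false for small $c_0$ and $\varepsilon$.

It follows that the coordinate functionals indexed by $I$ have rank at least $r-1$ on $V$. Otherwise, choose $I_0\subset I$ indexing a basis of them, with $|I_0|\le r-2$. For $i\in I$, the vectors $z_{I_0}$ and $z_{I_0\cup\{i\}}$ of (7) agree on $I_0$, and hence on $I$. So $z_{I_0}$ would agree with $v$ on all of $I$.

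Now replace each $w_a$ with $|w_a|<1$ by $1$, and let $\omega_a$ be the smallest power of two not below $|w_a|$. There are at most $C\log^J(e/\varepsilon)$ possible vectors $\omega$. For each of them, put
$$
F(z,\mathbf t)=\Psi\bigl((\omega_az_a)_a,\mathbf t\bigr),\qquad
\mathsf q_{\mathbf t}(\zeta)=|\zeta|^2+\sum_a\omega_a^2\zeta_{i_a}(t_a)^2,
$$
where $z\in\mathbb R^J$. Let $D_l(\mathbf t)$ be the determinant of $\mathsf q_{\mathbf t}$ on $\mathcal P_l$. The value $D_0$ does not depend on $\mathbf t$, and the rank bound gives
$$
D_0\ge c\,\varepsilon^{-2(r-1)} \tag{A.4}
$$
for every $\omega$ that arises. Every bad $\mathbf t$ lies in one of the corresponding sets
$$
B_\omega=\bigl\{\mathbf t\in[0,1]^J:\ |F(z,\mathbf t)|\le C_3\text{ for some }z\text{ with all }|z_a|\in[1/2,1]\bigr\},
$$
where $C_3$ is a constant. It suffices to prove that $|B_\omega|\le CD_0^{-1/2}$, uniformly in $\omega$.

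*Step 2: volume of a graph.* Let
$$
\Omega=\bigl\{(z,\mathbf t):\ \text{all }|z_a|\in[1/4,2],\ \mathbf t\in[0,1]^J,\ |F(z,\mathbf t)|\le C_3+1\bigr\}.
$$
Write $\nabla F$ for the Jacobian matrix in all $2J$ variables, and put
$$
\mathcal J=\det(\mathrm{Id}+\nabla F^\top\nabla F)^{1/2}=\det(\mathrm{Id}+\nabla F\,\nabla F^\top)^{1/2}.
$$
By the Cauchy–Binet formula, $\mathcal J$ is at most the sum of the absolute Jacobians of the maps formed from $2J$ coordinates of $(z,\mathbf t,F)$. Each such map is polynomial of degree at most $J+1$ and sends $\Omega$ into a fixed box. By Bézout's theorem, each value has at most $(J+1)^{2J}$ preimages with nonzero Jacobian. The area formula therefore gives
$$
\int_\Omega\mathcal J\,dz\,d\mathbf t\le C, \tag{A.5}
$$
independently of $\omega$. This is the standard way of bounding the volume of an algebraic graph; see Yomdin and Comte (2004).

*Step 3: volume of a section.* The map $F$ is linear in $z$. For $\mathbf t\in B_\omega$, the section $\Omega_{\mathbf t}$ thus contains a translate of the ellipsoid
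$$
\{z:|z|^2+|F(z,\mathbf t)|^2\le1/16\}.
$$
If $F_z$ is the matrix of $F(\cdot,\mathbf t)$, then $\mathrm{Id}+F_zF_z^\top$ is the matrix of $\mathsf q_{\mathbf t}$ on $\mathcal P_J$. Hence
$$
|\Omega_{\mathbf t}|\ge c\det(\mathrm{Id}+F_z^\top F_z)^{-1/2}=cD_J(\mathbf t)^{-1/2}. \tag{A.6}
$$

*Step 4: a determinant inequality.* The matrix $\mathrm{Id}+\nabla F\,\nabla F^\top$ represents the form
$$
\mathsf q_{\mathbf t}(\zeta)+\sum_az_a^2\omega_a^2\zeta'_{i_a}(t_a)^2
$$
on $\mathcal P_J$. Since $|z_a|\ge1/4$ on $\Omega$ and $|\zeta'|\le J|\zeta|$, this form is at least $c\{\mathsf q_{\mathbf t}(\zeta)+\mathsf q_{\mathbf t}(\zeta')\}$.

On constants, the form in braces has determinant $D_0$. Its Schur complement, obtained by minimizing over the constant coefficient, is at least $\mathsf q_{\mathbf t}(\zeta')$. Differentiation maps the polynomials without constant term onto $\mathcal P_{J-1}$, with determinant at least one. Thus
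$$
\mathcal J^2\ge cD_0D_{J-1}(\mathbf t)\quad\text{on }\Omega.
$$

Next, for $\xi\in V$, the polynomial $\xi\prod_a(t-t_a)$ has leading coefficient $\xi$ and vanishes at every node. Its $\mathsf q_{\mathbf t}$-value is therefore at most $C|\xi|^2$. Taking the Schur complement onto the leading coefficient gives $D_J(\mathbf t)\le CD_{J-1}(\mathbf t)$. Consequently
$$
\mathcal J^2\ge cD_0D_J(\mathbf t)\quad\text{on }\Omega. \tag{A.7}
$$

Combining (A.5)–(A.7), we obtain
$$
C\ge c\int_{B_\omega}D_J(\mathbf t)^{-1/2}\{D_0D_J(\mathbf t)\}^{1/2}\,d\mathbf t=cD_0^{1/2}|B_\omega|.
$$
Now use (A.4) and sum over $\omega$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound we perturb only the first response component, so we may take $p=1$ and regard $\eta=(\eta_1,\dots,\eta_k)$ as $\mathbb R^k$-valued. The measurement errors are standard normal.

We use an elementary fact. If $0<\tau\le1$ and the derivatives of $f$ of each order $l\le\lceil a\rceil$ are bounded by $C\tau^{a-l}$, then $\|f\|_{C^a}\le C'$.

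Fix a nonzero smooth bump supported in the open unit cube, and let $\psi_Q$ be its rescaling, with the same height, to a dyadic cube $Q$. A *bump sum of scale $\ell$* is a function $\psi=\sum_Q\sigma_Q\psi_Q$, where the cubes have side $\ell$ and $|\sigma_Q|\le1$. The function $\ell^s\psi$ has bounded $C^s$ and $C^\beta$ norms.

**Lemma 1.** *Let $r\ge2$ and $\rho_1\le\rho\le N^{-\beta/d}$. There are a smooth function $\phi:\mathcal T\to v+V$ and a set $\mathcal E$ of design points, both determined by the design, such that:*

1. *$|\phi_i(t)|\le|v|\,1\{t\in\mathcal E\}$ at every design point $t$ of group $i$;*
2. *$\mathrm E|\mathcal E|\le CN_\rho L$, where $L=1$ if $\beta\le1$, and $L$ is a fixed power of $\log(eN)$ otherwise;*
3. *$\|\ell^s\psi\phi_i\|_{C^\beta}\le C$ for all $i$ and all bump sums $\psi$ of scale $\ell\le\rho^{1/s}$.*

*Proof.* We use a stopping-time decomposition of the kind familiar from Whitney extension theory (see, e.g., Fefferman 2005). Let $h\le H$ be the largest powers of two not exceeding $\rho^{1/\beta}$ and $N^{-1/d}$, respectively. Put $J=r-1$ if $\beta\le1$, and $J=\lfloor\beta(r-1)\rfloor+1$ otherwise. For a cube $R$, write $\ell_R$ for its side and $aR$ for its concentric dilate.

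Start from the dyadic cubes of side $H$. Bisect $R$ whenever $\ell_R>h$ and $3R$ contains more than $J$ design points. Call the final cubes *leaves*.

Touching leaves have sides within a factor of two. Indeed, suppose a leaf $R'$ touches a leaf $R$ and $\ell_{R'}\le\ell_R/4$. The threefold dilate of the parent of $R'$ then lies in $3R$, so $R$ would have been bisected. Hence there is a smooth nonnegative partition of unity $(\theta_R)$ on $\mathcal T$, with $\theta_R$ supported in $1.1R$. The supports have bounded overlap, and the $l$th derivatives of $\theta_R$ are bounded by $C_l\ell_R^{-l}$.

Let $C_0$ be a sufficiently large constant. Call a leaf $R$ *good* if $3R$ contains at most $J$ design points and there is a polynomial map $\phi_R$ into $v+V$, of degree at most $J$, such that:

- its $i$th coordinate vanishes at the points of group $i$ in $3R$, for each $i$; and
- $\sup_{3R}|\phi_R|\le C_0(\ell_R/h)^\beta$.

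For every other leaf, put $\phi_R=v$ and include the design points of $3R$ in $\mathcal E$. Define $\phi=\sum_R\theta_R\phi_R$. Property 1 is immediate.

For property 3, write $\ell=\lambda\rho^{1/s}$ with $\lambda\le1$. Since $\rho\ge N^{-s/d}$, we have $\ell\ge\lambda\ell_R$. The $l$th derivatives of $\ell^s\psi\theta_R\phi_R$ are thus bounded by
$$
C\lambda^s\rho\,(\ell_R/h)^\beta(\lambda\ell_R)^{-l}\le C(\lambda\ell_R)^{\beta-l}.
$$
Each term has bounded $C^\beta$ norm. So does their sum, because any two points meet only boundedly many supports.

For property 2, first consider leaves with more than $J$ points in $3R$. They have side $h$. The expected number of points they contribute is at most
$$
Ch^{-d}(Nh^d)^{J+1}\le CN(h/H)^{dJ}\le CN_\rho,
$$
because $J\ge u\beta$. If $\beta\le1$, all other leaves are good: take $\phi_R=v-z_I$, where $I$ is the set of groups present in $3R$.

Now let $\beta>1$, and fix a dyadic cube $R$ of side $\tau H\ge h$. If $R$ is a leaf and $\tau<1$, its parent was bisected, so $7R$ contains more than $J$ points. This has probability at most $C\tau^{d(J+1)}$. For $\tau=1$ we use the trivial bound.

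Condition on which design points fall in $7R$ and which fall in $3R$. Those in $3R$ are then independent, with densities at most $C/|3R|$. If there are at most $J$ of them, apply Theorem 2 on $3R$ with $\varepsilon=\{h/(\tau H)\}^\beta$. The required polynomial fails to exist with conditional probability at most
$$
C\{h/(\tau H)\}^{\beta d(r-1)}L,\qquad L=\log^{dJ}(eN).
$$
Here $\log(e/\varepsilon)\le C\log(eN)$ because $\rho\ge N^{-s/d}$.

There are at most $CN\tau^{-d}$ cubes of this side, and each contributes at most $J$ points. Their expected contribution, summed over dyadic $\tau\le1$, is at most
$$
CNL(h/H)^{\beta d(r-1)}\sum_{\tau\le1}\tau^{d\{J-\beta(r-1)\}}\le CN_\rho L .
$$
This proves the lemma. ∎

We also use the trivial construction in which $\phi=v$ and $\mathcal E$ contains all design points. It has properties 1 and 3 for every $\rho\le1$, and $|\mathcal E|\le CN$.

Take either construction and a dyadic $\ell=\lambda\rho^{1/s}$ with $\lambda\le1$. At least half of the open dyadic cubes of side $\ell$ contain at most $\lfloor2|\mathcal E|\ell^d\rfloor$ points of $\mathcal E$. Give these cubes independent random signs $\sigma_Q$, set the other coefficients to zero, and put
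$$
\eta=c_2\ell^s\psi\phi .
$$
Then $G\eta=c_2\ell^s\psi\,Gv$. For small $c_2$, Condition C3 holds and $\|G\eta\|\ge c\lambda^s\rho$.

Take zero subject effects, and compare this mixture with $\eta=0$, conditionally on the design. Let $\mu_Q$ be the mean vector of the observations in $Q$ when $\sigma_Q=1$. By property 1, $|\mu_Q|^2\le C\nu\ell^{2s}\lfloor2|\mathcal E|\ell^d\rfloor$. The usual Gaussian calculation (Ingster and Suslina 2003) bounds the chi-squared divergence by
$$
1+\chi^2=\prod_Q\cosh|\mu_Q|^2\le\exp\bigl\{C\nu^2\ell^{4s-d}\lfloor2|\mathcal E|\ell^d\rfloor^2\bigr\}. \tag{A.8}
$$
The exponent vanishes if $2\lambda^d\rho^{d/s}|\mathcal E|<1$. It is always at most $C\lambda^{4s+d}(\nu\rho^A|\mathcal E|)^2$. When it is sufficiently small, the total variation distance is less than $1-2\alpha$, and so $\rho^*(\mathcal D)\ge c\lambda^s\rho$.

We apply this three times. Whenever Lemma 1 is used, Markov's inequality gives $|\mathcal E|\le CN_\rho L$ with the required probability.

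- For $\rho=\rho_0$, use the trivial construction. Since $\nu\rho_0^AN=1$, it suffices to take $\lambda$ of the order of a small constant.
- For $\rho=\rho_1$, use Lemma 1, or the trivial construction with $L=1$ if $r=1$. Since $\rho^{d/s}N_\rho=1$, taking $\lambda\asymp cL^{-1/d}$ with $c$ small makes the exponent zero.
- The term $\rho=\rho_2$ matters only if it exceeds both $\rho_0$ and $\rho_1$. Then $r\ge2$, $\rho<N^{-\beta/d}$ and $\nu\rho^AN_\rho=1$. Use Lemma 1 with $\lambda\asymp cL^{-2/(4s+d)}$.

For the remaining term, let $x_{ij}(t)=\xi_{ij}$ be standard normal random intercepts. Compare $\eta=0$ with the constant $\eta=cn^{-1/2}v$. The data are generated from the variables $\eta_i+\xi_{ij}$ by adding independent noise, so the Kullback–Leibler divergence is at most $Cc^2$. For small $c$, this gives $\rho^*(\mathcal D)\ge c'n^{-1/2}$. A union bound over the exceptional events proves the theorem.

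Finally, in the case $\rho=\rho_1$, the two mean functions $c_2\ell^s\psi(v-\phi)$ and $c_2\ell^s\psi v$ give identical data distributions. Both satisfy C3 for small $c_2$. The first satisfies $H_0$, and every coordinate of the second is $s$-Hölder. This proves Remark 2. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 1 with both $\alpha$ and $\delta$ replaced by $\alpha/2$. The lower bound $cn^{-1/2}$ is proved as above. Here $N=nm$, and $s\ge d/4$ gives $A\le4$ and $\rho_1\le\rho_2$. It remains to treat $\rho_0$ and $\rho_2$. Take $p=1$, zero subject effects and standard normal errors.

We use the following bound. Let $X_Q$ be independent centred random vectors on disjoint sets of coordinates, with $|X_Q|^2\le\tau_Q$. Let $Z$ be an independent standard normal vector. For independent copies $X_Q'$, Hoeffding's lemma gives
$$
1+\chi^2=\prod_Q\mathrm E e^{\langle X_Q,X_Q'\rangle}\le\exp\Bigl(\sum_Q\tau_Q^2/2\Bigr).
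$$
Hence
$$
\mathrm{TV}\Bigl(Z+\sum_QX_Q,\ Z\Bigr)\le C\Bigl(\sum_Q\tau_Q^2\Bigr)^{1/2}. \tag{A.9}
$$

For $\rho=\rho_0$, take uniform densities, a dyadic $\ell\asymp\rho^{1/s}$, and $\eta=c_2\rho\sum_Q\sigma_Q\psi_Qv$ with independent random signs. If $B_Q$ counts the design points in $Q$, then
$$
\mathrm E\sum_QB_Q^2\le C(N+N^2\ell^d)\le C\rho^{-4}.
$$
Apply (A.9) conditionally on the design, with $\tau_Q=Cc_2^2\rho^2B_Q$. The unconditional distance from $\eta=0$ is at most $Cc_2^2$, which is small enough for small $c_2$.

Now suppose $\rho=\rho_2>\rho_0$. Then $r\ge2$ and $N^{-1/A}<\rho<N^{-\beta/d}$. Thus $\beta<d/2$, so $\beta\le1$ under either assumption of the theorem. Let $h\le\ell$ be the largest powers of two not exceeding $\rho^{1/\beta}$ and $\rho^{1/s}$, respectively. Then
$$
Nh^d\le1,\qquad N(Nh^d)^{r-1}\le\rho^{-A}. \tag{A.10}
$$
We randomize the densities and the means together, an idea used by Robins et al. (2009) and Kennedy et al. (2024).

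*One block.* Let $\omega$ be uniform on $[1,1+c_0]^k$, where $(1+c_0)^{2^d}\le K$. Let $\pi$ be the uniform law on the unit ball of $V$, and fix an integer $J\ge d/\beta$.

Monomials are linearly independent. So there are polynomials $p_a$, indexed by multi-indices $a\in\{0,1,\dots\}^k$ of total degree $|a|<r$, such that
$$
\mathrm E\{p_a(\omega)\omega^{a'}\}=1\{a=a'\}\,\mathrm E\omega^a\qquad(|a'|<r).
$$
Likewise, for $z\in V$, there is a unique polynomial $R_z$ on $V$ of degree at most $J$ such that
$$
\int PR_z\,d\pi=\int\{P(\zeta-z)-P(\zeta)\}\,\pi(d\zeta)
$$
for every polynomial $P$ of degree at most $J$. It integrates to zero, and it tends to zero uniformly on the ball as $z\to0$.

Let $I(a)$ be the support of $a$. For a sufficiently small constant $\sigma_0>0$ and $\sigma\in\{0,\pm\sigma_0\}$, the formula
$$
\pi_\sigma(d\zeta\mid\omega)=\Bigl\{1+\sum_{|a|<r}p_a(\omega)R_{\sigma z_{I(a)}}(\zeta)\Bigr\}\pi(d\zeta)
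$$
therefore defines a probability kernel, with $z_I$ as in (7).

*The priors.* In each dyadic cube $Q$ of side $\ell$, take the tensor-product hat functions $\theta_b$ of mesh $h$, indexed separately for different $Q$. Put $\psi_b=\psi_Q\theta_b$, and let $U_b$ be the part of the open cube $Q$ where $\theta_b>0$. Each point lies in at most $2^d$ of these blocks. Define
$$
f_i(t)=Z_i^{-1}\prod_{b:\,t\in U_b}\omega_{b,i},
$$
where $\omega_b\in[1,1+c_0]^k$ and $Z_i$ is the normalizing constant. These densities satisfy C1. Give $(\omega_b)_b$ the joint density proportional to $\prod_iZ_i^{n_im}$.

Under the null prior, all $\sigma_Q$ are zero. Under the alternative prior, they are independent and uniform on $\{\pm\sigma_0\}$, independently of $(\omega_b)_b$. Given these variables, draw the $\zeta_b$ independently from $\pi_{\sigma_Q}(\cdot\mid\omega_b)$, where $Q$ contains $U_b$. Put
$$
\eta=c_2\rho\sum_b\psi_b\xi_b,\qquad \xi_b=\zeta_b+\sigma_Qv.
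$$
This function is bounded by $Cc_2\rho$ and has Lipschitz constant at most $Cc_2\rho/h$. Moreover, $G\eta=c_2\rho\sum_Q\sigma_Q\psi_Q\,Gv$. For small $c_2$, both priors satisfy C3, and they are supported on $H_0$ and $H_1(c\rho)$, respectively.

*Conditioning on the design.* The design has the same law under both priors and is independent of $(\sigma_Q)$. Let $a_b$ be the vector of group counts in $U_b$. The factors $Z_i^{n_im}$ cancel the normalizing constants in the design likelihood. Given the design, the $\omega_b$ are therefore independent, with densities proportional to $\omega_b^{a_b}$. Given also $(\sigma_Q)$, the $\xi_b$ are independent, and the mean of $\xi_b$ is linear in $\sigma_Q$.

If $|a_b|<r$, the conditional law of $\zeta_b$ is $(1+R_{\sigma_Qz_{I(a_b)}})\pi$. By (7), the coordinates of $\xi_b$ in $I(a_b)$ then have the same joint moments, up to degree $J$, as those of a draw from $\pi$. Only these coordinates affect the data, and they shift fewer than $r$ observations.

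By Taylor expansion of the shifted normal density in $L^1$, replacing such a $\xi_b$ by an independent draw from $\pi$ changes the law of the data by at most $C(c_2\rho)^{J+1}$ in total variation. At most $CN$ blocks are nonempty. Making all these replacements therefore costs at most $CN(c_2\rho)^{J+1}\le Cc_2$. Afterwards, these blocks add the same independent random vector under both priors, and removing it cannot decrease the distance.

*The remaining blocks.* Let $X_Q$ be the contribution of the blocks in $Q$ with $|a_b|\ge r$. Given the design, the $X_Q$ are independent and centred under either prior. They satisfy
$$
|X_Q|^2\le Cc_2^2\rho^2B_Q,\qquad B_Q=\sum_{b:\,U_b\subset Q}\binom{|a_b|}{r}.
$$
For any fixed densities in C1, expand $B_Q^2$ over pairs of $r$-sets of points. Disjoint pairs contribute at most $C\{(\ell/h)^d(Nh^d)^r\}^2$ in expectation. Intersecting pairs require overlapping blocks, and they contribute at most $C(\ell/h)^d(Nh^d)^r$ because $Nh^d\le1$. By (A.10),
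$$
\mathrm E\sum_QB_Q^2\le C(\rho^{-A}+\ell^d\rho^{-2A})\le C\rho^{-4}.
$$
This bound persists after averaging over the densities. Applying (A.9) under each prior shows that the two mixtures are within $Cc_2$ in total variation. Taking $c_2$ small gives $\rho^*_{\rm unc}\ge c\rho_2$. ∎
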